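\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\po}{\sqsubseteq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Price of Semi-commutativity\\ for Sparse Temporal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Semi-commutativity allows a constraint propagation algorithm, such as
{\tt DPC}, to run as a single pass through a list of functions. We ask
what is gained by running several such passes in succession. We study this
for deciding simple temporal problems by lists of path consistency
functions that depend only on the constraint graph. For graphs with $n$
vertices and degree at most four, and for $p \le n^{1/3}$, the worst-case
number of function applications needed with $p$ passes is $n^3/p^2$, up to
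polylogarithmic factors. For every graph with $m$ edges some fixed list of
$O(n^{5/3}m^{2/3}\log^{4/3} n)$ functions suffices. With no limit on the
number of passes, some graphs of degree at most four still require
$\Omega(n^{11/5}/\log^6 n)$.
\end{abstract}

\section{Introduction}

Constraint propagation algorithms reduce domains or constraints by
repeatedly applying functions from a fixed set. Most of them need a
{\bf while} loop, because one function can destroy a fixpoint of another.
Apt \cite{Apt99,Apt00} identified a condition that rules this out. Suppose
that the functions are monotonic, inflationary and idempotent, and are
listed so that each semi-commutes with all later ones. Then one {\em pass}
through the list computes their least common fixpoint. In this way he
derived the directional path consistency algorithm {\tt DPC} of Dechter and
Pearl \cite{DP88}.

A pass never has to return to a function, so it looks as economical as an
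algorithm can be. We ask here whether it is. {\em If one pass can
accomplish a task, can several passes accomplish it with fewer function
applications in total?}

We consider the path consistency functions and a standard use of {\tt DPC}:
deciding the simple temporal problems of Dechter, Meiri and Pearl
\cite{DMP91}. The list of functions may depend on the constraint graph, but
not on the constraints, and it has to produce an empty constraint from
every inconsistent problem on this graph. We count function applications.
For a graph with $n$ vertices and $m$ edges we prove the following.

\begin{itemize}
\item For $1 \le p \le (n^2/m)^{1/3}$ it suffices to use $p$ passes of
total length $O(n^3 \log^6 n/p^2)$.

\item This is optimal up to a polylogarithmic factor. On some graphs of
degree at most four, $p \le n^{1/3}$ passes must have total length
$\Omega(n^3/(p^2\log^{27} n))$. In particular every single pass is nearly
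cubic on them, whether or not it comes from a variable ordering.

\item With no limit on the number of passes, length
$O(n^{5/3}m^{2/3}\log^{4/3} n)$ suffices, and the same list computes the
minimal network of every consistent problem. For bounded degree this is
$O(n^{7/3}\log^{4/3} n)$, while the above graphs require
$\Omega(n^{11/5}/\log^6 n)$. We do not close this last gap.
\end{itemize}

The earlier lists known to us exploit sparsity through a triangulation of
the graph. Along an ordering of induced width $w$, {\tt DPC} applies
$O(nw^2)$ functions \cite{DMP91}. Planken, de Weerdt and van der Krogt
showed that a second sweep makes the constraints of the triangulated graph
minimal \cite{PWK08}, and that all minimal constraints can be found in
$O(n^2w)$ steps \cite{PWK12}. Kong, Li and Sioutis \cite{KLS18} studied
which other constraint languages {\tt DPC} decides. On expanders of bounded
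degree every ordering has $w = \Omega(n)$, so these methods are cubic
there. We know of no earlier fixed list that is subcubic by a polynomial
factor on all sparse graphs. Algorithms outside our model can be faster:
Johnson's algorithm \cite{Joh77}, which branches on the numbers in the
constraints, takes time $O(nm\log n)$ on connected graphs.

The closest lower bounds are the cubic one of Kerr \cite{Ker70} for
$(\min,+)$ computations with full matrices, and those of Eppstein
\cite{Epp23} for fixed sequences of edge relaxations from a single source.
Neither covers our setting, in which the graph is sparse and two derived
constraints may be composed. Our upper bound is related to the sampling of
vertices on long paths used by Ullman and Yannakakis \cite{UY91} and Zwick
\cite{Zwi02}. A small sample of vertices is likely to meet a given long
path, but need not meet all of them. We sample triples instead, and obtain
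one list that works for all inputs.

The plan is as follows. In Sections \ref{sec:passes} and \ref{sec:stp} we
introduce passes and temporal problems, and in Section \ref{sec:mpc} we
present the algorithm. Sections \ref{sec:cycles} and \ref{sec:missed}
construct a cycle that a given short list overlooks. We deduce the lower
bounds in Section \ref{sec:lower} and list some open problems in Section
\ref{sec:conclusions}.

\section{Schedules and Passes}
\label{sec:passes}

Fix a set $V$ of $n \ge 3$ variables ranging over $\R$. A {\em normalized
CSP} consists of a binary relation $C_{x,y}$ for all distinct $x,y \in V$,
where $C_{y,x}$ is the transpose of $C_{x,y}$. We order these CSP's
componentwise by $\supseteq$ and denote this ordering by $\po$. For distinct
$x,y,z$ the function $f^z_{x,y} = f^z_{y,x}$ performs the assignment
\[
C_{x,y} := C_{x,y} \cap C_{x,z}\cdot C_{z,y},
\]
where $\cdot$ is the composition of relations. We say that it {\em writes}
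the pair $\{x,y\}$, {\em reads} the pairs $\{x,z\}$ and $\{z,y\}$, and has
the {\em triangle} $\{x,y,z\}$. From now on ``function'' means a function of
this form. These functions preserve the set of solutions, and they are
monotonic, inflationary and idempotent \cite{Apt99}.

\begin{definition}
\mbox{}
\begin{itemize}
\item A function $f$ {\em semi-commutes} with $g$ if $f(g(P)) \po g(f(P))$
for all $P$.
\item A {\em schedule} of {\em length} $N$ is a list $g_1,\ldots,g_N$ of
functions, applied in this order. We call the indices $1,\ldots,N$
{\em times}.
\item A {\em pass} is a schedule in which each function semi-commutes with
all later ones. A schedule {\em has $p$ passes} if it is a concatenation of
at most $p$ passes. \HB
\end{itemize}
\end{definition}

So passes are the lists to which the Simple Iteration algorithm of
\cite{Apt99} applies. They can be recognized as follows.

\begin{lemma}[Semi-commutativity]\label{lem:semi}
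A function $f$ fails to semi-commute with $g$ iff $g$ writes a pair that $f$
reads and the triangles of $f$ and $g$ differ.
\end{lemma}
\Proof
First, $f$ semi-commutes with $g$ iff $g$ maps fixpoints of $f$ to fixpoints
of $f$. Indeed, if $f$ semi-commutes with $g$ and $f(P)=P$, then
$g(P) \po fg(P) \po gf(P) = g(P)$. Conversely, if $g$ preserves the fixpoints
of $f$, then $fg(P) \po fgf(P) = gf(P)$.

Let $f = f^z_{x,y}$. Its fixpoints are characterized by
$C_{x,y} \subseteq C_{x,z}\cdot C_{z,y}$. If $g$ writes no pair read by $f$,
it preserves this inclusion. The inclusion says that each element of
$C_{x,y}$ extends to a solution of the three constraints on $x,y,z$. A
function with the same triangle keeps all such solutions, so it preserves
the inclusion, too.

In the remaining case we may assume that $g = f^u_{x,z}$ with $u \ne y$. Take
the constraints $x=u$, $u=z$, $z=y$ and let all others be universal. This is
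a fixpoint of $f$. But $g$ turns $C_{x,z}$ into equality, and the result is
not a fixpoint of $f$.
\HB

\begin{lemma}[Splitting]\label{lem:split}
Every set of functions can be listed, without repetitions, as a schedule
with $O(\log n)$ passes.
\end{lemma}
\Proof
Colour the pairs red or blue, independently and uniformly at random. A
function writes a red pair and reads two blue ones with probability $1/8$.
So for some colouring at least an eighth of the functions do so. By the
Semi-commutativity Lemma \ref{lem:semi} they form a pass, in any order.
Remove them and repeat. As there are fewer than $n^3$ functions, $O(\log n)$
repetitions suffice.
\HB

\section{Simple Temporal Problems}
\label{sec:stp}

Let $G$ be an undirected graph on $V$ with $m \ge 1$ edges. Paths and cycles
have no repeated vertices. A {\em simple temporal problem}, in short STP, is
a normalized CSP in which each constraint has the form $y-x \in I_{x,y}$ for
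a closed interval $I_{x,y}$, possibly unbounded or empty. It is an STP
{\em on $G$} if $I_{x,y} = \R$ whenever $\{x,y\}$ is not an edge. Composing
constraints amounts to adding intervals, so our functions map STP's to
STP's. For a path or cycle $\pi$, let $I_\pi$ be the sum of the intervals
along $\pi$. We use the following result of \cite{DMP91}, stated there in
terms of negative cycles and shortest paths.

\begin{theorem}[STP]\label{thm:stp}
Consider an STP on $G$ with non-empty constraints.
\begin{enumerate}
\item It is inconsistent iff $0 \notin I_\pi$ for some cycle $\pi$ of $G$.
\item If it is consistent, then the set of values of $y-x$ in its solutions
is the intersection of the intervals $I_\pi$ over all paths $\pi$ from $x$
to $y$. \HB
\end{enumerate}
\end{theorem}

The STP formed by the intervals in (ii) is called the {\em minimal network}.
It is a common fixpoint of all the functions.

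\begin{definition}
A schedule {\em decides} $G$ if it produces an empty constraint from every
inconsistent STP on $G$. It {\em solves} $G$ if, in addition, it produces the
minimal network from every consistent STP on $G$. \HB
\end{definition}

Given an ordering of $V$, the {\tt DPC} algorithm takes the variables $z$
from the last to the first. For every two earlier neighbours $x,y$ of $z$ it
applies $f^z_{x,y}$ and adds the edge $\{x,y\}$ to the graph. This schedule
has length at most $\binom n3$ and decides $G$ \cite{DMP91}. It is a pass,
since from the moment $z$ is taken no pair containing $z$ is written.

During the execution of a schedule, call a path $\pi$ of $G$ from $x$ to $y$
{\em covered} if the current constraint $C_{x,y}$ is included in the
composition of the initial constraints along $\pi$. Edges are covered from
the start, and covered paths remain covered. If an inner vertex $z$ splits
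$\pi$ into two covered paths, then $\pi$ is covered after an application of
$f^z_{x,y}$.

\begin{note}[Covering]\label{note:cover}
A schedule that always covers all paths of $G$ solves $G$.
\end{note}
\Proof
We may assume that the initial constraints are non-empty, and apply the STP
Theorem \ref{thm:stp}. A cycle as in (i) consists of an edge and a path with
the same ends and disjoint intervals. Once both are covered, the constraint
on these ends is empty. For a consistent STP the final constraints are
included in the minimal ones by (ii), and equal to them because no solution
is lost.
\HB

\section{An Improvement: the {\tt MPC} Algorithm}
\label{sec:mpc}

We use two sets of functions. The set $A$ consists of the functions that
read at least one edge of $G$, so $|A| \le 2mn$. One application of all of
them extends a covered path by any further edge. The second set $S$ will
nearly double the length of the covered paths, but only for some choice of
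the ends. The set $A$ then repairs the ends.

We get $S$ by a standard probabilistic argument. It depends on an integer
parameter $t \in [1..n]$, but not on $G$.

\begin{lemma}[Sampling]\label{lem:sample}
There is a set $S$ of at most $\lceil 4n^3\ln n/t^2\rceil$ functions with the
following property. For all pairwise disjoint sets $X,Z,Y$ of $t$ variables
each, $S$ contains some $f^z_{x,y}$ with $x\in X$, $z\in Z$ and $y\in Y$.
\end{lemma}
\Proof
Draw $\lceil 4n^3\ln n/t^2\rceil$ triples $(x,z,y)$ independently and
uniformly from $V^3$, and keep $f^z_{x,y}$ whenever the entries are distinct.
A given product $X\times Z\times Y$ is missed with probability at most
$e^{-4t\ln n}$. There are at most $n^{3t}$ such products, so the construction
fails with probability at most $n^{-t}$.
\HB
\medskip

Below, ``apply'' a set means to apply each of its functions once, in an
order provided by the Splitting Lemma \ref{lem:split}.
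\medskip

\noindent{\sc Multi-pass Path Consistency Algorithm ({\tt MPC})}
\begin{tabbing}
\= {\bf for} $i := 1$ {\bf to} $4t$ {\bf do} apply $A$ {\bf od}; \\
\> {\bf for} $j := 1$ {\bf to} $\lceil \log_2 n\rceil$ {\bf do} \\
\> \qquad apply $S$; \\
\> \qquad {\bf for} $i := 1$ {\bf to} $2t$ {\bf do} apply $A$ {\bf od} \\
\> {\bf od}
\end{tabbing}

\begin{theorem}[{\tt MPC} Algorithm]\label{thm:mpc}
The {\tt MPC} algorithm is a schedule that solves $G$. It has $O(t\log^2 n)$
passes and length $O(tnm\log n + n^3\log^2 n/t^2)$.
\end{theorem}
\Proof
The set $A$ is applied $O(t\log n)$ times and $S$ is applied $O(\log n)$
times, which gives both bounds. By the Covering Note \ref{note:cover} it
remains to show that all paths get covered.

After the first line all paths with at most $4t$ edges are covered. Suppose
that all paths with at most $h$ edges, where $h \ge 4t$, are covered before
an iteration of the main loop. Take a path $v_0,\ldots,v_\ell$ with
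$h < \ell \le 2h-2t$. Put $c := \lceil \ell/2\rceil$ and
\[
X := \{v_0,\ldots,v_{t-1}\},\quad
Z := \{v_c,\ldots,v_{c+t-1}\},\quad
Y := \{v_{\ell-t+1},\ldots,v_\ell\}.
\]
These sets are disjoint because $\ell > 4t$. So $S$ contains some $f^z_{x,y}$
with $x\in X$, $z\in Z$, $y\in Y$. The subpath from $x$ to $z$ has at most
$c+t-1 \le h$ edges and the subpath from $z$ to $y$ has at most
$\ell-c \le h$ edges. Both are covered, so after the application of $S$ the
subpath from $x$ to $y$ is covered. It lacks fewer than $2t$ edges of the
whole path, and each application of $A$ adds one of them.

Thus one iteration replaces $h$ by $2h-2t$, that is, it doubles $h-2t$. After
the last iteration $h \ge n$.
\HB

\begin{corollary}[Upper Bounds]\label{cor:upper}
\mbox{}
\begin{enumerate}
\item $G$ is solved by a schedule of length $O(n^{5/3}m^{2/3}\log^{4/3}n)$.
\item For each integer $p$ with $1 \le p \le (n^2/m)^{1/3}$, $G$ is decided by
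a schedule with $p$ passes and length $O(n^3\log^6 n/p^2)$.
\end{enumerate}
\end{corollary}
\Proof
For (i) take $t := \lceil (n^2\ln n/m)^{1/3}\rceil$. For (ii) let $c \ge 1$ be
a constant such that {\tt MPC} has at most $ct\log^2 n$ passes. If
$p < c\log^2 n$, use {\tt DPC}. Otherwise take
$t := \lfloor p/(c\log^2 n)\rfloor$ and note that
$tnm\log n \le pnm \le n^3/p^2$.
\HB
\medskip

On a consistent STP each function performs two additions and two minimum
operations on the upper ends of the intervals. So (i) also gives, for each
directed graph with $n$ vertices and $m$ edges, a $(\min,+)$ straight-line
program of that size which computes all distances for every weighting
without negative cycles.

\section{From Schedules to Cycles}
\label{sec:cycles}

We now determine what a deciding schedule has to do on a single cycle. Fix a
schedule $g_1,\ldots,g_N$ and a cycle $v_0,\ldots,v_{L-1}$ of $G$. We call the
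integers {\em positions} and put $v_{i+L} := v_i$. An {\em arc} is an
interval $[i,j]$ of positions whose {\em length} $j-i$ lies in $[1..L-1]$. Its
{\em pair} is $\{v_i,v_j\}$.

\begin{definition}
The arcs of length 1 are {\em derived} at time 0. An arc $[i,j]$ is
{\em derived} at time $s \ge 1$ if, for some $h$ with $i<h<j$, we have
$g_s = f^{v_h}_{v_i,v_j}$ and both {\em parts} $[i,h]$ and $[h,j]$ are derived
at earlier times. \HB
\end{definition}

\begin{lemma}[Cycle]\label{lem:cycle}
If the schedule decides $G$, then some arc of length at least $L/2$ is
derived.
\end{lemma}
\Proof
Suppose not. Then $[i,j]$ and $[j,i+L]$ are never both derived. Consider the
inconsistent STP with the constraints $v_{i+1}-v_i \ge 1$, all others being
universal. We claim that at each time $I_{v_i,v_j} = [j-i,\infty)$ for the
arcs $[i,j]$ derived so far, and that the constraints on all other pairs are
universal.

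This holds initially. Consider an application of $f^z_{x,y}$. The sum
$I_{x,z}+I_{z,y}$ is $\R$ unless both intervals are bounded below or both are
bounded above. Up to exchanging $x$ and $y$, this happens exactly when
$(x,z,y) = (v_i,v_h,v_j)$ for arcs $[i,h]$ and $[h,j]$ derived earlier. Then
$j-i<L$, so $[i,j]$ is now derived, and the sum is $[j-i,\infty)$. The old
value of $I_{x,y}$ was this interval or $\R$. This proves the claim. So no
constraint becomes empty, a contradiction.
\HB
\medskip

For $L=3$ we see that each triangle of $G$ is the triangle of some $g_s$. On a
chordal graph {\tt DPC}, with a suitable ordering, adds no edges and applies
one function per triangle. So on chordal graphs it is exactly optimal, and
further passes gain nothing.

To exploit semi-commutativity we use the fact that within a pass only a few
of the times that write a given pair matter.

\begin{definition}
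A set of times is a {\em marking} if the following holds. Whenever $s<s'$,
$g_s$ writes a pair $e$, $g_{s'}$ reads $e$, and their triangles differ, the
set contains a time $\tau$ such that $s \le \tau < s'$ and $g_\tau$ writes
$e$. \HB
\end{definition}

The set of all times is clearly a marking.

\begin{lemma}[Marking]\label{lem:mark}
A concatenation of passes has a marking that contains, for each pass and
each pair $e$, at most two times of this pass at which $e$ is written.
\end{lemma}
\Proof
For each pass and each pair $e$ written in it, mark the last time $\tau_1$ of
the pass at which $e$ is written. Also mark the last time $\tau_2$ of the
pass, if any, at which $e$ is written by a function whose triangle differs
from that of $g_{\tau_1}$.

Take $s,s',e$ as in the definition and consider the pass containing $s$. If
$\tau_1<s'$, take $\tau := \tau_1$. Otherwise $s<s'<\tau_1$, so $s'$ lies in
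the same pass. By the Semi-commutativity Lemma \ref{lem:semi} all functions
of this pass that write $e$ after time $s'$, including $g_{\tau_1}$, have the
triangle of $g_{s'}$. Since $g_s$ has another triangle, $\tau_2$ exists and
$s \le \tau_2<s'$.
\HB

\section{A Cycle That Is Overlooked}
\label{sec:missed}

Let $n = 2^k$, where $k$ exceeds a sufficiently large absolute constant. The
vertices of the {\em de Bruijn graph} $B_k$ are the binary words of length
$k$. Two distinct words are adjacent if the last $k-1$ bits of one are the
first $k-1$ bits of the other. So all degrees are at most four.

Given a short schedule, we find a cycle of $B_k$ on which it cannot join two
long arcs. It then has to build a long arc in small steps, and we show that
it runs out of time.

Fix a schedule of length $N$ on the vertices of $B_k$ and a marking of it.
Cut the marking into $q$ consecutive, possibly empty, sets of times, called
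{\em epochs}. For an epoch $H$ and a variable $x$, let $d_H(x)$ be the number
of times in $H$ at which a pair containing $x$ is written. We assume the
following, for a positive integer $\lambda$ and a set $U$ of variables.

\begin{description}
\item[A.] Each epoch has at most $n^2/k^6$ elements.
\item[B.] $|U| \le n/(72k)$, and $d_H(x) \le \lambda n$ for all epochs $H$ and
all $x \notin U$.
\item[C.] $q\lambda \le \sqrt n$.
\item[D.] $N \le n^3/(2^{14}q^2\lambda^2k^{15})$.
\end{description}

Our aim is to show that the schedule does not decide $B_k$. Put
\[
M := \lambda k^7, \qquad L := 8qM, \qquad D := \lfloor n/(32k^2)\rfloor .
\]
Cut the $d_H(x)$ times counted above into consecutive {\em chunks} of $D$
times, the last one possibly shorter. Let $K_{H,c}(x)$ be the set of those $y$
for which $\{x,y\}$ is written in the $c$-th chunk. Thus
$|K_{H,c}(x)| \le D$, and this set is empty for $c>n^2$.

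\begin{definition}
Consider a cyclic sequence $v_0,\ldots,v_{L-1}$ of variables.
\begin{itemize}
\item Three positions form a {\em wide triple} if their pairwise distances
modulo $L$ are at least $k$.
\item An {\em $(H,c)$-chain} is a sequence of arcs
$\beta_0 \subset \beta_1 \subset \cdots \subset \beta_{6k}$ with lengths in
$[k,L/2]$ such that for each $a \ge 1$ the following holds. The arc $\beta_a$
is less than $3k$ longer than $\beta_{a-1}$. One of its ends, called
{\em new}, lies at least $k$ beyond the corresponding end of $\beta_{a-1}$.
If $y$ is the variable at the new end and $x$ the variable at the other end,
then $y \in K_{H,c}(x)$. \HB
\end{itemize}
\end{definition}

We need the Lov\'asz Local Lemma together with a bound on conditional
probabilities, as stated by Haeupler, Saha and Srinivasan \cite{HSS11}.

\begin{theorem}[Local Lemma]\label{thm:lll}
Consider independent random bits and finitely many ``bad'' events, each
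determined by a specified set of the bits. For any event $F$ determined by a
specified set of the bits, let $\Gamma(F)$ consist of the bad events, other
than $F$, that share a bit with $F$. Suppose that numbers $\xi_F \in [0,1)$
satisfy $\Pr(F) \le \xi_F\prod_{F'\in\Gamma(F)}(1-\xi_{F'})$ for all bad $F$.
Then with positive probability no bad event occurs, and for every $F$
\[
\Pr(F \mid \mbox{no bad event occurs}) \le
\Pr(F)\prod_{F'\in\Gamma(F)}(1-\xi_{F'})^{-1}.
\]
\end{theorem}

\begin{lemma}[Hard Cycle]\label{lem:hard}
Under assumptions {\bf A}--{\bf D} the graph $B_k$ has a cycle
$v_0,\ldots,v_{L-1}$ such that
\begin{enumerate}
\item for no wide triple $i,h,j$ is $\{v_i,v_h,v_j\}$ the triangle of a
function in the schedule,
\item for each epoch $H$, the sum of $d_H(v_i)$ over any $M$ consecutive
positions is at most $3k^2\lambda n$,
\item there is no $(H,c)$-chain, for any $H$ and $c$.
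\end{enumerate}
\end{lemma}
\Proof
Take independent uniform bits $w_i$, indexed modulo $L$, and put
$v_i := w_iw_{i+1}\ldots w_{i+k-1}$. Each $v_i$ is uniform, and positions at
distance at least $k$ modulo $L$ use disjoint sets of bits. The bad events are
the following.
\begin{itemize}
\item $v_i \in U$. This has probability $|U|/n$.
\item $v_i = v_j$, where $0<j-i \le L/2$. This has probability $1/n$, since
each of the bits $w_j,\ldots,w_{j+k-1}$ in turn has to repeat an earlier bit.
\item $\{v_i,v_h,v_j\}$ is the triangle of a function in the schedule, where
$i,h,j$ is a wide triple. This has probability at most $6N/n^3$.
\end{itemize}
The bad events that mention a given position have total probability at most
\[
\frac{|U|}{n}+\frac{L}{n}+\frac{3NL^2}{n^3} \le \frac{1}{24k},
\]
because by {\bf B}, {\bf C} and {\bf D} each summand is at most $1/(72k)$. Put
$\xi_F := 2\Pr(F)$. A position shares bits with fewer than $2k$ positions. So
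the $\xi_F$ of the bad events that share a bit with it sum to at most $1/6$.
Hence $\prod_{F'\in\Gamma(F)}(1-\xi_{F'}) \ge (5/6)^r$ for every event $F$
determined by $r$ of the $v_i$. As $(5/6)^3>1/2$, the Local Lemma applies.

Write $\Pr^*$ and $\E^*$ for probability and expectation given that no bad
event occurs. Under this condition the $v_i$ form a cycle that avoids $U$ and
satisfies (i). Since $6/5<\sqrt2$, every non-negative random variable $X$
determined by $r$ of the $v_i$ satisfies
\begin{equation}\label{eq:cond}
\E^* X \le 2^{r/2}\,\E X .
\end{equation}
It suffices to show that (ii) and (iii) fail with $\Pr^*$-probability
$O(1/n)$.
\smallskip

\noindent Re: (ii).
Fix $H$ and put $Y_j := \min(1,d_H(v_j)/(\lambda n))$. By {\bf A} we have
$\E\, d_H(v_j) = 2|H|/n \le 2n/k^6$, so $\E Y_j \le 2/(\lambda k^6)$. Let $J$
consist of the $\lambda k^6$ positions $i,i+k,\ldots,i+M-k$. Before
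conditioning, the $Y_j$ with $j\in J$ are independent. We use $2^y \le 1+y$
for $y\in[0,1]$, expand the product, and apply (\ref{eq:cond}) to each term:
\[
\E^*\, 2^{\sum_{j\in J}Y_j} \le \E^*\prod_{j\in J}(1+Y_j)
\le \prod_{j\in J}(1+\sqrt2\,\E Y_j) \le e^3 .
\]
So $\Pr^*(\sum_{j\in J}Y_j \ge 3k) \le e^3/n^3$. There are $qL \le n^2$ choices
of $H$ and $i$. Hence, except with probability $e^3/n$, all these sums are
below $3k$. Any $M$ consecutive positions split into $k$ such sets $J$, and
$d_H(v_j) = \lambda nY_j$ because $v_j\notin U$. This gives (ii).
\smallskip

\noindent Re: (iii).
Fix $H$, $c$, the arcs $\beta_0,\ldots,\beta_{6k}$ and their new ends. The new
end of $\beta_a$ is at distance between $k$ and $L/2$ from the other end of
$\beta_a$ and from all ends of the earlier arcs. So, before conditioning, its
variable is independent of the variables at all these ends. Therefore the
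$6k$ membership conditions hold with probability at most $(D/n)^{6k}$. They
mention at most $12k$ positions, so by (\ref{eq:cond}) their
$\Pr^*$-probability is at most $(2D/n)^{6k}$.

Up to a shift by a multiple of $L$, there are at most $qn^2L^2 \le n^5$ choices
of $H$, $c$ and $\beta_0$. For each further arc there are two choices of the
new end, at most $2k$ choices for its move and at most $2k$ for the move of
the other end. So (iii) fails with probability at most
\[
n^5\,(16k^2D/n)^{6k} \le n^5\,2^{-6k} = 1/n .
\]
This completes the proof.
\HB

\begin{theorem}[Epoch]\label{thm:epoch}
Under assumptions {\bf A}--{\bf D} the schedule does not decide $B_k$.
\end{theorem}
\Proof
Suppose that it does, and take the cycle of the Hard Cycle Lemma
\ref{lem:hard}. By the Cycle Lemma \ref{lem:cycle} an arc of length at least
$L/2$ is derived. Pass from it to a longer one of its two parts, and continue
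in this way down to length 1. Each step keeps at least half of the length, so
we meet an arc with length in $[L/4,L/2]$. Reading backwards, we get arcs
$\alpha_0\subset\cdots\subset\alpha_r$, derived at times
$0=s_0<s_1<\cdots<s_r$, where $\alpha_0$ has length 1 and $\alpha_r$ has length
in $[L/4,L/2]$.

By property (i) the two parts of $\alpha_a$ cannot both have length at least
$k$. So $\alpha_a$ arises from $\alpha_{a-1}$ by moving one end by less than
$k$.

For $1 \le a<r$ the pair of $\alpha_a$ is written at time $s_a$ and read at time
$s_{a+1}$. The two triangles differ, as only the second has a vertex outside
$\alpha_a$. So this pair is written at a marked time $\tau_a$ with
$s_a \le \tau_a<s_{a+1}$. These times increase with $a$.

Keep those $\alpha_a$ with $1 \le a<r$ whose length is at least $k$. By a
{\em run} we mean a sequence of consecutive kept arcs, and by its {\em growth}
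the length of its last arc minus the length of its first. The run of all kept
arcs has growth greater than $L/4-3k \ge qM$. It splits into at most $q$ runs
according to the epoch of $\tau_a$, and each step between them adds less than
$k$. So one of these runs, say that of the epoch $H$, has growth at least
$M-k$. Let $Q$ be its shortest initial segment with growth at least $M-k$. The
growth of $Q$ is less than $M$. We derive a contradiction by covering $Q$ with
few runs of small growth.

Call a position $i$ {\em busy} if $d_H(v_i)>D$. Call a run within $Q$ a
{\em stretch} if either
\begin{itemize}
\item none of its arcs has a busy end, or
\item its arcs have a common end $i$ and their times $\tau_a$ lie in one chunk
of $v_i$ in $H$.
\end{itemize}

Each stretch has growth less than $18k^2$. Otherwise let $\beta_0$ be its first
arc, and let $\beta_a$ be its first arc that is at least $2k$ longer than
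$\beta_{a-1}$. Then $\beta_a$ is less than $3k$ longer than $\beta_{a-1}$, so
$\beta_1,\ldots,\beta_{6k}$ exist. In each of them one end has moved by at least
$k$, and we declare it new. In the first case the variable at the other end has
only one chunk, so we get an $(H,1)$-chain. In the second case the other end is
$i$, so we get an $(H,c)$-chain, where $c$ is the number of the chunk. Both
contradict property (iii).

The left ends of the arcs of $Q$ lie among $M$ consecutive positions, and so do
the right ends. By property (ii) the sum $\Sigma$ of $d_H(v_i)$ over all these
end positions is at most $6k^2\lambda n$. For a busy end $i$, the arcs of $Q$
with this end form a run, which splits into at most
$\lceil d_H(v_i)/D\rceil \le 2d_H(v_i)/D$ stretches. There are at most
$\Sigma/D$ busy ends, so the arcs without a busy end form at most $1+\Sigma/D$
stretches. Hence $Q$ is covered by at most $1+3\Sigma/D = O(\lambda k^4)$
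stretches.

Each step of $Q$ lies within one of these stretches or starts at the last arc
of one. So the growth of $Q$ is at most
$(18k^2+k)\cdot O(\lambda k^4) = O(\lambda k^6)$, with an absolute constant.
For large $k$ this is less than $M-k = \lambda k^7-k$, a contradiction.
\HB

\section{The Lower Bounds}
\label{sec:lower}

We now instantiate the Epoch Theorem \ref{thm:epoch} with two markings.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $n=2^k$ with $k$ sufficiently large, and consider a schedule of length $N$
that decides $B_k$.
\begin{enumerate}
\item If it has $p \le n^{2/5}$ passes, then $N>n^3/(2^{18}p^2k^{27})$.
\item Whatever the number of passes, $N = \Omega(n^{11/5}/k^6)$.
\end{enumerate}
\end{theorem}
\Proof
(i) Use the marking of the Marking Lemma \ref{lem:mark}. Each pass has fewer
than $n^2$ marked times, so we can cut them into $2k^6$ epochs that satisfy
{\bf A}. In each epoch every pair is written at most twice, so {\bf B} holds
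with $\lambda := 2$ and $U := \emptyset$. With $q := 2pk^6$ also {\bf C} holds.
Hence {\bf D} fails, which is the claim.
\smallskip

\noindent
(ii) We may assume that $N \le n^{11/5}$. Put $R := \lceil N/n^2\rceil$. Mark all
times and cut them into $q := 2Rk^6$ epochs that satisfy {\bf A}. Let
$\lambda := 144kR$, and let $U$ consist of the variables that belong to the
written pair at more than $\lambda n$ times. Then
$|U| \le 2N/(\lambda n) \le n/(72k)$, so {\bf B} holds. Also
$q\lambda = 288R^2k^7 \le \sqrt n$, so {\bf C} holds. Hence {\bf D} fails, and
\[
Rn^2 \ge N = \Omega\bigl(n^3/(R^4k^{29})\bigr).
\]
So $R = \Omega(n^{1/5}/k^{29/5})$, and the claim follows from $N>(R-1)n^2$.
\HB
\medskip

For other values of $n$, add isolated vertices to the largest $B_k$ with
$2^k \le n$. As long as no constraint is empty, a function whose triangle
contains an isolated vertex changes nothing. Such functions can therefore be
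deleted, and passes remain passes. Together with the Upper Bounds Corollary
\ref{cor:upper} this answers our question. (When $m \le 2n$ and
$(n/2)^{1/3}<p \le n^{1/3}$, use that corollary with
$\lfloor (n/2)^{1/3}\rfloor$ passes.)

\begin{corollary}[Passes]
Let $T_p(n)$ be the least $N$ such that every graph with $n$ vertices and degree
at most four is decided by a schedule with $p$ passes and length at most $N$.
Uniformly for $1 \le p \le n^{1/3}$,
\[
T_p(n) = \Omega\Bigl(\frac{n^3}{p^2\log^{27}n}\Bigr)
\qquad\mbox{and}\qquad
T_p(n) = O\Bigl(\frac{n^3\log^6 n}{p^2}\Bigr).
\]
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

Semi-commutativity guarantees that no function has to be applied twice. We
showed that for simple temporal problems on sparse graphs this guarantee can
cost a polynomial factor. In the worst case, and up to polylogarithmic factors,
$p \le n^{1/3}$ passes are $p^2$ times cheaper than the best single pass. These
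results are asymptotic, and we did not optimize the powers of the logarithm.

Three questions remain. First, with no limit on the number of passes, the
worst-case exponent for degree at most four lies between $11/5$ and $7/3$, and we
do not know its value.

Second, the set $S$ used by {\tt MPC} is obtained by a random choice. With high
probability this one choice works for all graphs on $V$ and all STP's, but an
explicit construction would be preferable.

Finally, a variant of {\tt DPC} decides all majority-closed binary constraint
networks \cite{KLS18}. For these, inconsistency need not be witnessed by a single
cycle. It would be interesting to know whether several passes help there, too.

\end{document}
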